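# The Exact Number of Noiseless Experiments for Data-Driven Optimal Control of Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal controls for a network with unknown dynamics can be computed from experiments, but experiments are costly. For a linear network with $m$ inputs, Baggio, Bassett and Pasqualetti showed that $mT$ experiments determine the optimal point-to-point control over $T$ steps. We find the exact number in the same setting, where an output-controllable, time-invariant network is started from rest and its output trajectories are recorded without noise. The number is
$$\Big\lceil \tfrac1T\sum_{i=1}^m\min\{T,\ell+\kappa_i\}\Big\rceil\le m,$$
where $\ell$ and $\kappa_1,\dots,\kappa_m$ are the observability and controllability indices of a minimal realization. Almost all inputs attain it, through an explicit formula that uses neither these indices nor the size of the network. With fewer experiments, and for every choice of cost weights, any method meant to serve all targets fails on some network of the same size arbitrarily close to the true one. This holds even for adaptive, randomized methods. For experiments of unequal lengths at most $T$, the threshold becomes a majorization condition. In the same setting, we find the weakest condition on the inputs that works for all networks of a given size, and the exact number of experiments needed to reach all targets without optimality.

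## I. Introduction

Power grids, neural circuits and other large networks are often easier to stimulate and record than to model. Data-driven control uses such recordings in place of a model. Its cost is then measured in experiments, each of which may require stopping, resetting and perturbing the system. It is therefore important to know how many experiments a control task requires.

For point-to-point control of linear networks, Baggio, Bassett and Pasqualetti [1], building on [2], gave a closed-form expression for the optimal input in terms of recorded trajectories. With $m$ inputs, $p$ outputs and horizon $T$, it is exact when the data contain $mT$ linearly independent experiments. With $p$ experiments whose final outputs are independent, it still reaches the target. Related work treats endpoint data with different horizons [3] and finite-sample errors for stochastic systems [4]. The count $mT$ arises because each experiment is used as a single vector. By time invariance, however, every delayed copy of an experiment is another experiment. For example, $m$ impulse responses obviously suffice, so the open issue is the true minimum and which inputs attain it.

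Time invariance is also the basis of the fundamental lemma of Willems et al. [5] and of its versions for several trajectories [6–8]. These give sufficient conditions in terms of persistency of excitation, which is also necessary if one input must work for all controllable systems and initial states [9]. The closest results to ours are those of Camlibel and Rapisarda [10] and Camlibel, van Waarde and Rapisarda [11]. They show that the shortest single trajectory identifying a minimal system of order $n$ has length $L+(L+1)m+n$. Here the initial state and feedthrough are unknown, and $L$ is an effective bound on the lag. They also note that random inputs attain this length. Shortest experiments for stabilization are studied in [12]. These results do not settle the question raised by [1]. There, experiments last at most $T$ steps, which may be too short to identify the system at all, and the goal is a control input rather than a model.

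In this paper we answer that question for noiseless experiments started from rest. For every output-controllable network, we characterize the lists of experiment lengths that determine its optimal controls among networks with no larger observability index. Random inputs succeed whenever any inputs do, and an explicit formula recovers the controls without prior information. The converse holds for all cost weights, and adaptive design does not evade it. We also obtain exact versions of the rank condition of [1] and of its count for reaching the target.

Several ingredients are classical. The formula computes an impulse response from an autoregression, as in [13,14], and selects the shortest lag, as in [10]. Majorization conditions for controllability indices go back to Rosenbrock [15], and the case of Lemma 1 that underlies Theorem 1 is a close variant of [16, Thm. 4.7]. Our proof of that lemma separates the terms of a determinant by size, as in constructions of superregular matrices [17]. The use of a Gaussian prior against adaptive methods comes from information-based complexity [18]. To our knowledge, the thresholds below and the converse for optimal control are new.

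## II. Results

### A. Network dynamics and control problem

We study a network $\Sigma=(A,B,C)$ with $n$ nodes, $m$ inputs and $p$ outputs,
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0. \tag{1}$$
As in [1], inputs are stacked as $u_{0:T-1}=[u(T-1);\dots;u(0)]$. Given $Q\succeq0$, $R\succ0$ and a target $y_{\rm f}$, the problem is
$$\min_{u_{0:T-1}}\ y_{1:T-1}^{\mathsf T}Q\,y_{1:T-1}+u_{0:T-1}^{\mathsf T}R\,u_{0:T-1}\quad\text{subject to (1) and } y(T)=y_{\rm f}. \tag{2}$$

Let $G_j=CA^jB$ and $\mathcal C_T=[G_0\ \cdots\ G_{T-1}]$. We assume throughout that $\Sigma$ is *output controllable*, meaning that $\operatorname{rank}\mathcal C_T=p$. The solution of (2) is then $Ky_{\rm f}$, where the *gain* $K$ is an explicit function of $Q$, $R$ and $G_0,\dots,G_{T-1}$ (Methods).

Let $\nu\le n$ be the order of a minimal realization of $\Sigma$. Let $\ell$ be its observability index and $\kappa_1\ge\dots\ge\kappa_m\ge0$ its controllability indices (Methods). Define
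$$d_i=\min\{T,\ell+\kappa_i\},\qquad i=1,\dots,m.$$

### B. Learning optimal controls from few trajectories

We perform $N$ experiments of lengths $T\ge T_1\ge\dots\ge T_N\ge1$, and put $T_k=0$ for $k>N$. Experiment $k$ starts from rest, applies $u^{(k)}(0),\dots,u^{(k)}(T_k-1)$, and records $y^{(k)}(1),\dots,y^{(k)}(T_k)$. The setting of [1] is $T_1=\dots=T_N=T$.

Extend all signals by zero to negative times. We form three matrices, each with one column for every *sample* $(k,t)$, $1\le t\le T_k$:

- $Y$ has the column $y^{(k)}(t)$;
- $U_L$ has the column $[u^{(k)}(t-1);\dots;u^{(k)}(t-L)]$;
- $\Phi_L$ has the column $[y^{(k)}(t-1);\dots;y^{(k)}(t-L);u^{(k)}(t-1);\dots;u^{(k)}(t-L)]$.

Let $\hat L$ be the least $L\ge1$ with $Y\Phi_L^\dagger\Phi_L=Y$, where $\dagger$ denotes the pseudoinverse. Since $Y=\mathcal C_TU_T$, we have $\hat L\le T$. Set
$$[P_1\ \cdots\ P_{\hat L}\ \ S_1\ \cdots\ S_{\hat L}]=Y\Phi_{\hat L}^\dagger,\qquad \hat G_j=S_{j+1}+\sum_{i=1}^{j}P_i\hat G_{j-i}, \tag{3}$$
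with $P_i=0$ and $S_i=0$ for $i>\hat L$. Let $\hat K$ be the gain computed from $\hat G_0,\dots,\hat G_{T-1}$. The data-driven control is $\hat Ky_{\rm f}$. It depends only on the data, the weights and the target.

#### 1. Exact number of experiments

We say that a network has the *same type* as $\Sigma$ if it is output controllable and has the same $n,m,p,\nu$ and $\ell$.

**Theorem 1.** *Let $\Sigma$ be output controllable, and consider the condition*
$$T_1+\dots+T_j\ \ge\ d_1+\dots+d_j\qquad\text{for } j=1,\dots,m. \tag{4}$$

*(a) Suppose that (4) holds. Then, for almost all inputs, $\hat K=K$ for all $Q\succeq0$ and $R\succ0$. For these inputs, every network of any size that has observability index at most $\ell$ and produces the same data has the same gains.*

*(b) Suppose that (4) fails, and fix any $Q\succeq0$ and $R\succ0$. Then every neighborhood of $\Sigma$ contains the following networks of the same type as $\Sigma$:*

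- *(i) for any given inputs, a network that produces the same data as $\Sigma$ and has a different gain;*
- *(ii) for any given inputs and any given $y_{\rm f}\ne0$, two networks that produce the same data and have different optimal controls for $y_{\rm f}$;*
- *(iii) for any adaptive randomized procedure using these lengths, a network on which it returns the correct gain with probability zero.*

*In particular, for experiments of length $T$ the threshold is*
$$N^\star=\Big\lceil\frac1T\sum_{i=1}^m\min\{T,\ell+\kappa_i\}\Big\rceil\ \le\ \min\Big\{m,\Big\lceil\frac{\nu+m\ell}{T}\Big\rceil\Big\}. \tag{5}$$

All proofs are in the Supplement. The count of [1] exceeds $N^\star$ by a factor of at least $T$. That count grows with the horizon, whereas $N^\star=1$ as soon as $T\ge\nu+m\ell$. If the lengths can be chosen freely, the least total number of samples is $\sum_id_i$, compared with $mT^2$ in [1].

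A converse has to involve more than one network, since a method that ignores the data can be right on a single one. Part (b) uses only networks arbitrarily close to $\Sigma$, so it applies even to methods that are given $n$, $\nu$, $\ell$ and an accurate nominal model. It also shows that bypassing identification saves no experiments: the gain requires as many as $G_0,\dots,G_{T-1}$ do.

#### 2. Inputs that work for all networks of a given size

The hypothesis in [1] involves only the inputs. It asks that the columns of $U_T$ with $t=T$ have rank $mT$. The next result gives the weakest hypothesis of this kind.

**Theorem 2.** *Let $p\le\min\{n,mT\}$ and $q=\min\{T,2n-p+1\}$. For given inputs, the following are equivalent.*

- *(i) $U_q$ has full row rank $mq$.*
- *(ii) $\hat K=K$ for every output-controllable network with at most $n$ nodes, and for all $Q\succeq0$, $R\succ0$.*
- *(iii) For some $Q\succeq0$, $R\succ0$ and $y_{\rm f}\neq0$, any two output-controllable $n$-node networks that produce the same data have the same optimal control.*

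*With experiments of length $T$, such inputs exist if and only if $N\ge\lceil mq/T\rceil$. In that case almost all inputs qualify.*

#### 3. Reaching the target without optimality

Let $r_0=0$ and $r_t=\operatorname{rank}[G_0\ \cdots\ G_{t-1}]$. Write $a^+=\max\{a,0\}$.

**Theorem 3.** *Let $\Sigma$ be output controllable. If*
$$p-r_t\le\sum_k(T_k-t)^+\qquad\text{for }t=0,\dots,T-1, \tag{6}$$
*then, for almost all inputs, the control $U_TY^\dagger y_{\rm f}$ reaches every target $y_{\rm f}$. If (6) fails, then for any inputs there are a target and a network of the same type, with the same data, such that no control reaches that target in both networks. For experiments of length $T$, the threshold is $\max_{0\le t<T}\lceil(p-r_t)/(T-t)\rceil$.*

#### 4. Small noise and unknown initial states

Like the formula of [1], formula (3) tolerates small errors in the data.

**Proposition 1.** *Fix $Q$, $R$ and inputs as in Theorem 1(a), and suppose that each recorded entry has an error of at most $\delta$. In (3), discard singular values below $\sqrt\delta$, and take the least $L$ whose residual has norm at most $\sqrt\delta$. Then $\|\hat K-K\|=O(\delta)$ as $\delta\to0$, with a constant that depends on the network, the inputs and the weights.*

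For nonzero initial states, [1] uses $mT+n$ experiments and measures each initial state. If the network is minimal and the horizon is long enough, these measurements are unnecessary.

**Proposition 2.** *Let $\Sigma$ be minimal and output controllable, with $T\ge\ell+\kappa_1$. Suppose that $N$ noiseless experiments of length $T$ start from arbitrary unmeasured states, fixed independently of the inputs, and that $y^{(k)}(0)$ is also recorded. When fitting lag $L$ in (3), keep only the columns with $t\ge L$. If $N(T+1-\ell)\ge n+m\ell$, then $\hat K=K$ for almost all inputs.*

### C. Applications

*Typical networks.* For $p\le\min\{n,mT\}$, almost every triple $(A,B,C)$ is minimal and output controllable. It also has $\ell=\lceil n/p\rceil$, $r_t=\min\{p,mt\}$, and controllability indices that differ by at most one. For experiments of length $T$, the theorems give the following counts.

| Task | Sufficient in [1] | Exact count |
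|---|---|---|
| Optimal control, almost every network | $mT$ | $\min\{m,\lceil (n+m\lceil n/p\rceil)/T\rceil\}$ |
| Optimal control, all $n$-node networks with the same inputs | $mT$ | $\min\{m,\lceil m(2n-p+1)/T\rceil\}$ |
| Reaching all targets, almost every network | $p$ | $\lceil p/T\rceil$ |

*Full state measurements.* The power-grid example of [1] has $n=p=18$, $m=9$ and $T=400$, so $mT=3600$. A controllable linear network with these dimensions and $C=I$ has $\ell=1$ and $\sum_id_i=27$. One noiseless experiment determines all its optimal controls.

*Placement of the inputs.* Take a directed line $1\to2\to\dots\to n$ with $C=I$, $m$ dividing $n$, and $T>n$. With inputs at nodes $1,\ n/m+1,\ 2n/m+1,\dots$, every $d_i$ equals $n/m+1$, so $m$ experiments of that length suffice. With inputs at nodes $1,\dots,m$, we get $d=(n-m+2,2,\dots,2)$. The total is again $n+m$ samples, but now one experiment must last at least $n-m+2$ steps, however many others are performed.

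## III. Discussion

The data needed for optimal point-to-point control are governed by the numbers $\ell+\kappa_i$, capped at the horizon. Each combines the time an input takes to spread through the network with the time the outputs take to reveal the state. Random inputs meet the resulting threshold, so careful design cannot reduce the number of noiseless experiments.

The results have limits. They use whole output trajectories, as the general formula of [1] does, and say nothing about data consisting only of final outputs. The converses treat $A$, $B$ and $C$ as unknown real matrices, so a known sparsity pattern or input matrix may lower the count. For adaptive methods, we prove the converse for the gain and not for a single target announced in advance. We do not claim that the count in Proposition 2 is optimal. Finally, the matrices in (3) may be badly conditioned at the threshold, and Proposition 1 gives no uniform constant. The tradeoff between extra experiments and a fixed noise level remains to be determined.

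## IV. Methods

### A. Model-based gain

Write $y_{1:T-1}=\mathcal H_Tu_{0:T-1}$ and $M=R+\mathcal H_T^{\mathsf T}Q\mathcal H_T\succ0$. The block column of $\mathcal H_T$ that multiplies $u(T-1-j)$ consists of $G_0,\dots,G_{j-1}$ and zeros. Problem (2) minimizes $u^{\mathsf T}Mu$ subject to $\mathcal C_Tu=y_{\rm f}$. Hence
$$K=M^{-1}\mathcal C_T^{\mathsf T}\big(\mathcal C_TM^{-1}\mathcal C_T^{\mathsf T}\big)^{-1}. \tag{7}$$

### B. Observability and controllability indices

For a minimal realization $(A,B,C)$, the index $\ell$ is the least integer such that $[C;CA;\dots;CA^{\ell-1}]$ has rank $\nu$. The indices $\kappa_i$ are defined by
$$\operatorname{rank}[B\ \ AB\ \cdots\ A^{t-1}B]=\sum_{i=1}^m\min\{t,\kappa_i\},\qquad t\ge1.$$
They sum to $\nu$. See [19] for these facts and for the Kalman decomposition.

### C. Inputs and procedures

"Almost all inputs" means all inputs outside the zero set of a nonzero polynomial. Inputs drawn from a joint density therefore qualify with probability one.

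An adaptive randomized procedure chooses, at each step, which experiment to advance and which input to apply. Its choices and its final answer are measurable functions of past observations and a random seed.

## References

1. G. Baggio, D. S. Bassett, F. Pasqualetti. Data-driven control of complex networks. *Nat. Commun.* 12, 1429 (2021). arXiv:2003.12189.
2. G. Baggio, V. Katewa, F. Pasqualetti. Data-driven minimum-energy controls for linear systems. arXiv:1902.02228 (2019).
3. G. Baggio, F. Pasqualetti. Learning minimum-energy controls from heterogeneous data. arXiv:2006.10895 (2020).
4. V. Sharma, V. Katewa. Minimum-energy control for stochastic linear systems: a data-driven approach with finite-sample guarantees. arXiv:2610.27599 (2026).
5. J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. *Syst. Control Lett.* 54, 325–329 (2005).
6. H. J. van Waarde, C. De Persis, M. K. Camlibel, P. Tesi. Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Syst. Lett.* 4, 602–607 (2020).
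7. Y. Yu et al. On controllability and persistency of excitation in data-driven control: extensions of Willems' fundamental lemma. arXiv:2102.02953 (2021).
8. A. Cao, F. Wang. Informativity conditions for multiple signals: properties, experimental design, and applications. arXiv:2501.10030 (2025).
9. A. Shakouri, H. J. van Waarde, M. K. Camlibel. A new perspective on Willems' fundamental lemma: universality of persistently exciting inputs. arXiv:2503.12489 (2025).
10. M. K. Camlibel, P. Rapisarda. Beyond the fundamental lemma: from finite time series to linear system. arXiv:2405.18962 (2024).
11. M. K. Camlibel, H. J. van Waarde, P. Rapisarda. The shortest experiment for linear system identification. *Syst. Control Lett.* 197, 106045 (2025).
12. A. Peregudin, N. T. Dinh. Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187 (2026).
13. J.-N. Juang, M. Phan, L. G. Horta, R. W. Longman. Identification of observer/Kalman filter Markov parameters: theory and experiments. *J. Guid. Control Dyn.* 16, 320–329 (1993).
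14. I. Markovsky, P. Rapisarda. Data-driven simulation and control. *Int. J. Control* 81, 1946–1959 (2008).
15. H. H. Rosenbrock. *State-Space and Multivariable Theory* (Nelson, 1970).
16. E. Guerrini, R. Lebreton, I. Zappatore. On the uniqueness of simultaneous rational function reconstruction. arXiv:2002.08748 (2020).
17. P. Almeida, D. Napp, R. Pinto. A new class of superregular matrices and MDP convolutional codes. *Linear Algebra Appl.* 439, 2145–2157 (2013).
18. J. F. Traub, G. W. Wasilkowski, H. Woźniakowski. *Information-Based Complexity* (Academic Press, 1988).
19. T. Kailath. *Linear Systems* (Prentice-Hall, 1980).
20. P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 217–232 (1973).

---

# Supplement

## S1. Trajectories as power series

In this Supplement, $(A,B,C)$ denotes a minimal realization of $\Sigma$. Define the formal series
$$u(z)=\sum_{t\ge0}u(t)z^t,\quad y(z)=\sum_{t\ge0}y(t+1)z^t,\quad X=(I-zA)^{-1}B,\quad G=CX.$$
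Then $y=Gu$. We write $[z^s]$ for the coefficient of $z^s$.

Let $\mathcal P$ be the space of rows of $m$ polynomials of degree less than $T$. We regard a row of power series as an element of $\mathcal P$ by truncation. The experiments define a linear map on $\mathcal P$,
$$Ef=\big([z^s]\,fu^{(k)}\big)_{(k,s)\in\Omega},\qquad \Omega=\{(k,s):0\le s<T_k\}.$$
Let $\omega_t$ be the number of pairs in $\Omega$ with $s\ge t$, so that $\omega_t=\sum_k(T_k-t)^+$. For a subspace $V\subseteq\mathcal P$, let $V_t$ be the subspace of its elements divisible by $z^t$.

For $\theta=(\xi,\beta_0,\dots,\beta_{\ell-1})\in\mathbb R^{\nu+m\ell}$, put
$$f_\theta=\sum_{j=0}^{\ell-1}\beta_j^{\mathsf T}z^j+z^\ell\xi^{\mathsf T}X,\qquad \mathcal V=\{f_\theta\bmod z^T\}\subseteq\mathcal P .$$
For $t\le T$, the image of $\mathcal V$ modulo $z^t$ has dimension
$$m\min\{t,\ell\}+\operatorname{rank}[B\ \cdots\ A^{t-\ell-1}B]=\sum_i\min\{t,\ell+\kappa_i\},$$
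where the rank term is absent if $t\le\ell$. Subtracting this from its value at $t=T$ gives
$$\dim\mathcal V_t=\sum_i(d_i-t)^+ .\tag{S1}$$

For a nonincreasing sequence of nonnegative integers $a_i$,
$$\sum_i(a_i-t)^+=\max_{j\ge0}\Big(\sum_{i\le j}a_i-jt\Big),\qquad \sum_{i\le j}a_i=\min_{t\ge0}\Big(jt+\sum_i(a_i-t)^+\Big),$$
where $t$ and $j$ are integers. Therefore (4) is equivalent to
$$\dim\mathcal V_t\le\omega_t\qquad\text{for }t=0,\dots,T-1.\tag{S2}$$

## S2. Rank of delayed generic inputs

**Lemma 1.** *Let $V$ be any subspace of $\mathcal P$. Define $E$ and $\omega_t$ as above from any set $\Omega$ of pairs $(k,s)$ with $1\le k\le N$ and $0\le s<T$. If $\dim V_t\le\omega_t$ for all $t$, then $E$ is injective on $V$ for almost all inputs. Otherwise it is injective on $V$ for no inputs.*

*Proof.* If $f\in V_t$, the entries of $Ef$ with $s<t$ vanish. This proves the second claim.

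For the first, let $r=\dim V\ge1$, and give the monomial $z^te_i^{\mathsf T}$ the weight $mt+i$. Gaussian elimination yields a basis
$$f_a=z^{t_a}e_{i_a}^{\mathsf T}+\text{terms of higher weight},\qquad a=1,\dots,r,$$
with $mt_a+i_a$ strictly increasing. Since $f_a,\dots,f_r\in V_{t_a}$, we have $\omega_{t_a}\ge r-a+1$. Order $\Omega$ by $s$ and then by $k$, and let $(k_1,s_1),\dots,(k_r,s_r)$ be its last $r$ elements. The inequality just obtained gives $s_a\ge t_a$ for all $a$.

Consider the $r\times r$ matrices
$$D_{ab}=[z^{s_b}]\,f_au^{(k_b)},\qquad D^0_{ab}=u^{(k_b)}_{i_a}(s_b-t_a).$$
It suffices to show that $\det D$ is a nonzero polynomial in the inputs.

Replace each $u_i^{(k)}(\tau)$ by $\varepsilon^{i-m\tau}u_i^{(k)}(\tau)$. The contribution of a monomial $z^te_i^{\mathsf T}$ to column $b$ is then multiplied by $\varepsilon^{mt+i-ms_b}$. Now multiply row $a$ by $\varepsilon^{-(mt_a+i_a)}$ and column $b$ by $\varepsilon^{ms_b}$. As $\varepsilon\to0$, the resulting matrix tends to $D^0$. So it suffices to find inputs with $\det D^0\ne0$.

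For $\eta>0$ and $\tau\ge0$, take
$$u_i^{(k)}(\tau)=\eta^{\left(\tau+\frac{k}{N+1}-\frac{i}{m+1}\right)^2}.$$
The sequences $\rho_a=t_a+i_a/(m+1)$ and $\sigma_b=s_b+k_b/(N+1)$ are strictly increasing. The entry $D^0_{ab}$ equals $\eta^{(\sigma_b-\rho_a)^2}$ if $s_b\ge t_a$, and zero otherwise. By the strict rearrangement inequality, the identity is the only permutation $\pi$ that minimizes $\sum_a(\sigma_{\pi(a)}-\rho_a)^2$. Its term in $\det D^0$ is nonzero because $s_a\ge t_a$. This term dominates all others as $\eta\to0$, so $\det D^0\neq0$ for small $\eta$. ∎

## S3. Exactness of the data-driven formula

**Lemma 2.** *If $E$ is injective on $\mathcal V$, then $\hat G_j=G_j$ for $j<T$. Moreover, every network with observability index at most $\ell$ and the same data has the same $G_0,\dots,G_{T-1}$.*

*Proof.* To coefficients of lag $L$, associate the pair
$$P=I-\sum_{j=1}^LP_jz^j,\qquad S=\sum_{j=1}^LS_jz^{j-1}.$$
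The equation $Y=[P_1\cdots P_L\ S_1\cdots S_L]\Phi_L$ says that $Py^{(k)}\equiv Su^{(k)}\pmod{z^{T_k}}$ for all $k$. Equivalently, $E$ annihilates every row of $PG-S$. We then say that the pair *fits* the data.

For $0\le j\le\ell$,
$$z^jG=\sum_{i=0}^{\ell-j-1}G_iz^{i+j}+z^\ell CA^{\ell-j}X.\tag{S3}$$
By the definition of $\ell$, there are matrices $P_j$ with $CA^\ell=\sum_{j=1}^\ell P_jCA^{\ell-j}$. For this choice, (S3) shows that $S=PG$ is a polynomial of degree less than $\ell$. Hence a pair of lag $\ell$ fits, and $\hat L\le\ell$.

Now take any pair of lag $L\le\ell$ that fits. By (S3), every row of $PG-S$ has the form $f_\theta$. Injectivity gives $PG\equiv S\pmod{z^T}$. Since $P(0)=I$, we obtain $G\equiv P^{-1}S\pmod{z^T}$.

The recursion in (3) computes the coefficients of $P^{-1}S$ for such a pair, which proves the first claim. A network as in the second claim has a pair of lag at most $\ell$ with $P^{-1}S$ equal to its own series $G'$. That pair fits the data, so $G'\equiv G\pmod{z^T}$. ∎

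**Proof of Theorem 1(a) and of (5).** Part (a) follows from (S2), Lemmas 1 and 2, and (7).

Suppose that all lengths equal $T$. Then (4) reads $\min\{j,N\}\,T\ge\sum_{i\le j}d_i$ for $j\le m$. Since $d_i\le T$, this is equivalent to $NT\ge\sum_id_i$. The inequality in (5) follows from $\sum_i\kappa_i=\nu$. ∎

## S4. Networks that the data cannot distinguish

We first construct a family of networks whose deviations from $\Sigma$ are parametrized by $\mathcal V$. By the definition of $\ell$, there is a vector $v$ with
$$CA^jv=0\quad(0\le j\le\ell-2),\qquad CA^{\ell-1}v\ne0.$$
Define
$$A_\theta=A+v\xi^{\mathsf T},\qquad B_\theta=B+\sum_{j=0}^{\ell-1}A_\theta^{\ell-1-j}v\beta_j^{\mathsf T},\qquad G_\theta=C(I-zA_\theta)^{-1}B_\theta.$$

In the Kalman decomposition of $\Sigma$, replace the minimal block by $(A_\theta,B_\theta,C)$ and keep all other blocks. This gives an $n$-node network $\Sigma_\theta$ with series $G_\theta$, which depends polynomially on $\theta$ and satisfies $\Sigma_0=\Sigma$. By induction, $CA_\theta^j=CA^j$ for $j\le\ell-1$, so the observability index is unchanged. Controllability and output controllability are open conditions. Thus $\Sigma_\theta$ has the same type as $\Sigma$ for small $\theta$.

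**Lemma 3.** *Let $h_\theta=C(I-zA_\theta)^{-1}A_\theta^{\ell-1}v$ and $g=(I-zA)^{-1}v$. Then $h_\theta(0)\ne0$, and*
$$G_\theta=G+h_\theta f_\theta,\qquad h_\theta\,(1-z\xi^{\mathsf T}g)=h_0.\tag{S4}$$

*Proof.* We have $h_\theta(0)=CA^{\ell-1}v\ne0$ and $CA_\theta^jv=0$ for $j\le\ell-2$. Therefore
$$C(I-zA_\theta)^{-1}A_\theta^{\ell-1-j}v=z^jh_\theta,\qquad 0\le j\le\ell-1.$$
The resolvent identity and the case $j=\ell-1$ give
$$C(I-zA_\theta)^{-1}=C(I-zA)^{-1}+z^\ell h_\theta\,\xi^{\mathsf T}(I-zA)^{-1}.$$
Multiplying by $B$ and adding the terms in $\beta_j$ yields the first identity. Multiplying by $v$ and cancelling $z^{\ell-1}$ yields the second. ∎

When $Q\ne0$, it is not evident that changing $G_0,\dots,G_{T-1}$ changes the gain. The next lemma supplies what we need.

**Lemma 4.** *Fix $Q\succeq0$ and $R\succ0$. Let $G_0,\dots,G_{T-1}$ depend polynomially on a point of an affine space $\mathcal F$. Suppose that $\mathcal C_T$ is not constant on $\mathcal F$ and has rank $p$ at some point. Then $K$ is a nonconstant rational function on $\mathcal F$.*

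*Proof.* By (7), $K$ is rational and is defined on the dense set where $\mathcal C_T$ has rank $p$. Suppose that it is constant. It has full column rank, because $\mathcal C_TK=I$.

Put $\Lambda=(\mathcal C_TM^{-1}\mathcal C_T^{\mathsf T})^{-1}$. Then $MK=\mathcal C_T^{\mathsf T}\Lambda$, and so
$$\Lambda=K^{\mathsf T}MK=K^{\mathsf T}RK+(\mathcal H_TK)^{\mathsf T}Q\,\mathcal H_TK.$$
With the constant $\gamma=\|(K^{\mathsf T}RK)^{-1}\|$, this gives $\|\Lambda^{-1}\|\le\gamma$ and $\|Q^{1/2}\mathcal H_TK\Lambda^{-1/2}\|\le1$. Hence
$$\mathcal C_T^{\mathsf T}=RK\Lambda^{-1}+\mathcal H_T^{\mathsf T}Z,\qquad Z=Q\mathcal H_TK\Lambda^{-1},\qquad \|Z\|\le\sqrt{\gamma\|Q\|}.$$

Take the block row corresponding to $u(T-1-j)$. On the left it is $G_j^{\mathsf T}$, while in $\mathcal H_T^{\mathsf T}$ it involves only $G_0,\dots,G_{j-1}$. Thus
$$\|G_j\|\le\gamma\|RK\|+\sqrt{\gamma\|Q\|}\,\sum_{i<j}\|G_i\|.$$
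By induction, each $G_j$ is bounded on a dense subset of $\mathcal F$. A polynomial with this property is constant, which is a contradiction. ∎

**Lemma 5.** *If $E$ is not injective on $\mathcal V$, then conclusions (i) and (ii) of Theorem 1(b) hold for these inputs.*

*Proof.* Choose $\theta$ with $Ef_\theta=0$ and $f_\theta\not\equiv0\pmod{z^T}$. By (S4),
$$G_{\varepsilon\theta}-G=\varepsilon\,h_{\varepsilon\theta}f_\theta .$$
So all the networks $\Sigma_{\varepsilon\theta}$ produce the same data. For $\varepsilon\ne0$ this difference is nonzero modulo $z^T$, because $h_{\varepsilon\theta}(0)\neq0$. By Lemma 4, the gain of $\Sigma_{\varepsilon\theta}$ differs from $K$ for all sufficiently small $\varepsilon\neq0$. This proves (i).

For (ii), fix such a network $\Sigma'=\Sigma_{\varepsilon\theta}$. Let $K_0$ and $K_0'$ be the gains of $\Sigma$ and $\Sigma'$ for the weights $(0,R)$. For these weights, (7) gives $\mathcal C_T^{\mathsf T}=RK_0(K_0^{\mathsf T}RK_0)^{-1}$, so $K_0\neq K_0'$. Since $y_{\rm f}\neq0$, there is an invertible $W_0$ with $(K_0-K_0')W_0^{-1}y_{\rm f}\ne0$.

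Multiply the output matrices of both networks by an invertible matrix $W$. The two new networks keep their type and produce identical data. Let $\Delta(W)$ be the difference of their optimal controls for $(Q,R,y_{\rm f})$, which is a rational function of $W$. For $W=\lambda W_0$ we have $M=R+O(\lambda^2)$, and so
$$\lambda\,\Delta(\lambda W_0)\to(K_0-K_0')W_0^{-1}y_{\rm f}\ne0\qquad(\lambda\to0).$$
Thus $\Delta$ is not identically zero. It is therefore nonzero at some $W$ arbitrarily close to $I$. ∎

**Proof of Theorem 1(b).** If (4) fails, then by (S2) there is a $t$ with $\dim\mathcal V_t>\omega_t$. Lemmas 1 and 5 give (i) and (ii).

For (iii), let $\Theta$ be the subspace of all $\theta$ such that $z^t$ divides $f_\theta$. Draw $\theta$ from a nondegenerate Gaussian distribution on $\Theta$, and run the procedure on $\Sigma_\theta$.

*Step 1: each sample gives at most one linear measurement of $\theta$.* For an input $u$, let $w=f_\theta u/(1-z\xi^{\mathsf T}g)$, a scalar series with coefficients $w_s$. By (S4), the output is $y=Gu+h_0w$. Also $w=f_\theta u+z\xi^{\mathsf T}gw$, that is,
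$$w_s=\sum_{j<\ell}\beta_j^{\mathsf T}u(s-j)+\xi^{\mathsf T}[z^s]\big(z^\ell Xu+zgw\big).$$
Hence $w_s$ is a linear function of $\theta$. Its coefficients are determined by the fixed network $\Sigma$, by $u(0),\dots,u(s)$, and by $w_0,\dots,w_{s-1}$.

The output $y(s+1)$ is determined by the same quantities and $w_s$. We may therefore reveal $w_s$ to the procedure in place of $y(s+1)$. Since $\theta\in\Theta$, we have $w_s=0$ for $s<t$. So the procedure makes at most $\omega_t$ nontrivial linear measurements, each chosen from the earlier ones and the seed.

Condition on the seed and then on these measurements, one at a time. At each step, a Gaussian distribution on an affine space is conditioned on a known linear functional. The final conditional law of $\theta$ is thus Gaussian, with a density on an affine subspace $\mathcal F\subseteq\Theta$ of codimension at most $\omega_t$.

*Step 2: the gain is almost surely nonconstant on $\mathcal F$.* Consider the polynomial map $\theta\mapsto G_\theta\bmod z^T$ on $\Theta$. By (S4), its derivative at $0$ is $\theta\mapsto h_0f_\theta\bmod z^T$. This has rank $\dim\mathcal V_t>\omega_t$, because $h_0(0)\ne0$.

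Consequently, for all $\theta$ outside a proper algebraic subset of $\Theta$, the derivative has rank greater than $\omega_t$ and $\Sigma_\theta$ is output controllable. Almost surely, the drawn $\theta$ is such a point and lies in $\mathcal F$. The map then cannot be constant on $\mathcal F$, whose codimension is at most $\omega_t$. By Lemma 4, the gain is a nonconstant rational function on $\mathcal F$.

*Step 3: conclusion.* Given the seed and the measurements, the answer of the procedure is a fixed matrix. A nonconstant rational function takes that value only on a null subset of $\mathcal F$. So the overall probability of success is zero. By Fubini's theorem, for almost every $\theta\in\Theta$ the procedure succeeds on $\Sigma_\theta$ with probability zero. Such $\theta$ exist arbitrarily close to $0$. ∎

## S5. Inputs that work for all networks

**Proof of Theorem 2.** For a row $a=\sum_{j<q}a_jz^j$, we have $Ea=[a_0\ \cdots\ a_{q-1}]U_q$. So (i) says that $E$ is injective on the rows of degree less than $q$.

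*(i) implies (ii).* Output controllability forces $\operatorname{rank}C=p$. Each further block of the observability matrix raises its rank until the rank is $\nu$, so $\ell\le\nu-p+1$. Let $\chi=\det(I-zA)$. Then $\chi f_\theta$ is a polynomial row of degree at most $\nu+\ell-1\le2n-p$.

If $Ef_\theta=0$, then $E(\chi f_\theta)=0$. The truncation of $\chi f_\theta$ has degree less than $q$, so it vanishes by (i). Since $\chi(0)=1$, we get $f_\theta\equiv0\pmod{z^T}$. Thus $E$ is injective on $\mathcal V$, and Lemma 2 applies.

*(ii) implies (iii).* This holds because $\hat K$ depends only on the data and the weights.

*(iii) implies (i).* Suppose that $Ea=0$ for a nonzero row $a$ of degree less than $q$. We construct a minimal, output-controllable network with at most $n$ nodes and $a\in\mathcal V$. After adding isolated nodes to reach $n$, Lemma 5 contradicts (iii).

Define the nilpotent operator $Jf=(f-f(0))/z$ on $\mathcal P$. Let the rows of $X$ be a basis of a $J$-invariant subspace of dimension $\nu$. Define $A$ by $JX=AX$, and let $B=X(0)$. Then $X=(I-zA)^{-1}B$. The matrix $[B\ \cdots\ A^{T-1}B]$ lists the coefficients of $X$, so it has rank $\nu$. The pair $(A,B)$ is therefore controllable, and any $C$ of rank $p$ gives output controllability. If this network is observable with index $\ell$, then $a\in\mathcal V$ whenever $J^\ell a$ lies in the chosen subspace. There are two cases.

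*Case $p\le T$.* Put $\nu=\min\{n,T\}$ and $\ell=\nu-p+1$. We have $\deg a\le q-1\le2\nu-p$, so $c=J^\ell a$ has degree at most $\nu-1$. Take $b=z^{\nu-1-\deg c}c$ if $c\ne0$, and any row $b$ of degree $\nu-1$ otherwise.

The rows $b,Jb,\dots,J^{\nu-1}b$ have distinct degrees, and they span a $J$-invariant subspace containing $c$. In this basis $A$ is the upper shift matrix. With $C=[I_p\ \ 0]$, the observability index is exactly $\nu-p+1=\ell$.

*Case $p>T$.* The rows $Ja,J^2a,\dots$ span an invariant subspace of dimension less than $p$. Since $J$ is nilpotent and $p\le mT=\dim\mathcal P$, this subspace can be enlarged, one dimension at a time, to an invariant subspace of dimension $p$. Take $\nu=p$ and $C=I$, so that $\ell=1$.

*The count.* Let all lengths equal $T$. The matrix $U_q$ has $NT$ columns, so (i) requires $NT\ge mq$. Conversely, if $NT\ge mq$, then $m(q-t)^+\le mq(T-t)/T\le N(T-t)$ for $0\le t<T$. Lemma 1, applied to the rows of degree less than $q$, gives (i) for almost all inputs. ∎

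## S6. Reaching the target

**Proof of Theorem 3.** Let $V=\{c^{\mathsf T}G\bmod z^T:c\in\mathbb R^p\}$. By output controllability, $\dim V=p$ and $\dim V_t=p-r_t$. Moreover, $E(c^{\mathsf T}G)=c^{\mathsf T}Y$. By Lemma 1, $Y$ has rank $p$ for almost all inputs if (6) holds, and for no inputs otherwise.

In the first case, $\mathcal C_TU_TY^\dagger y_{\rm f}=YY^\dagger y_{\rm f}=y_{\rm f}$.

In the second, choose $c\ne0$ with $c^{\mathsf T}Y=0$, and multiply the output matrix by $I+cc^{\mathsf T}$. The data and the type do not change. Any control that reaches $c$ in the original network reaches $(1+\|c\|^2)c\ne c$ in the new one. ∎

## S7. Small noise and unknown initial states

**Proof of Proposition 1.** For each $L\le T$, the noisy version of $\Phi_L$ is within $O(\delta)$ of the exact one. By Weyl's inequality, for small $\delta$ the truncation keeps exactly $\operatorname{rank}\Phi_L$ singular values and changes the matrix by $O(\delta)$. For matrices $F$ and $H$ of equal rank, [20] gives
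$$\|F^\dagger-H^\dagger\|\le2\|F^\dagger\|\|H^\dagger\|\|F-H\|.$$
So the fitted coefficients and the residual are within $O(\delta)$ of their noiseless values.

The noiseless residual is nonzero for $L<\hat L$ and zero for $L=\hat L$. Hence the same lag is selected for small $\delta$. By (3) and (7), $\hat K$ is a smooth function of the coefficients near their noiseless values, where it equals $K$. ∎

**Proof of Proposition 2.** Let $\psi(t)=[x(t-\ell);u(t-1);\dots;u(t-\ell)]$. For any initial state, $t\ge\ell$ and $0\le j\le\ell$,
$$y(t-j)=\sum_{i=0}^{\ell-j-1}G_iu(t-j-1-i)+CA^{\ell-j}x(t-\ell).$$
Compare this with (S3). For a pair $(P,S)$ of lag at most $\ell$, each entry of the residual at time $t\ge\ell$ equals $\theta^{\mathsf T}\psi(t)$, where $f_\theta$ is the corresponding row of $PG-S$. The pair of lag $\ell$ constructed in Lemma 2 has $\theta=0$ in every row, so $\hat L\le\ell$.

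If the vectors $\psi^{(k)}(t)$, $\ell\le t\le T$, span $\mathbb R^{n+m\ell}$, then the fitted pair also has $\theta=0$ in every row. In that case $P^{-1}S=G$ and $\hat K=K$. It remains to prove the spanning property.

Suppose first that the initial states are zero, so that $\theta^{\mathsf T}\psi(t)=[z^{t-1}]f_\theta u$. Since $T\ge\ell+\kappa_1$, (S1) gives $\dim\mathcal V=n+m\ell$. We apply Lemma 1 with $\Omega=\{(k,s):\ell-1\le s<T\}$. For $t\le\ell-1$,
$$\dim\mathcal V_t\le n+m\ell\le N(T+1-\ell)=\omega_t.$$
On $[\ell-1,T]$, the function $\dim\mathcal V_t$ is convex by (S1), the function $\omega_t=N(T-t)$ is affine, and both vanish at $T$. So $\dim\mathcal V_t\le\omega_t$ there as well. Hence some minor of order $n+m\ell$ of the matrix with columns $\psi^{(k)}(t)$ is a nonzero homogeneous polynomial in the inputs.

For arbitrary fixed initial states, the same minor has this polynomial as its part of highest degree. It is therefore nonzero for almost all inputs. ∎
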